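# The Price of Limited Adaptivity for Best Policy Identification in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study best policy identification in discounted linear Markov Decision Processes (MDPs) when the generative model can be queried in only $K$ rounds. Let $d\ge 4K+6$ be the feature dimension and $H=1/(1-\gamma)$. We prove that, up to logarithmic factors, the minimax number of samples needed to find an $\varepsilon$-optimal policy is

$$d^2\Big(\frac{H^2}{\varepsilon}\Big)^{\frac{2^K}{2^K-1}}+\frac{d^2H^3}{\varepsilon^2}.$$

Every fixed design therefore loses a factor $H$, in contrast with tabular MDPs. About $\log_2\log_2H$ rounds are necessary and sufficient to reach the rate $d^2H^3/\varepsilon^2$ at all accuracies. We also treat the weaker model in which only the action-value functions of policies are linear. There, the number of rounds needed for polynomial sample complexity is $\min\{d,H\log d\}$ up to a factor $O(\log d)$, and up to a constant when $d\ge H^2$ or $H\ge d^2$. The previous lower bound was $\Omega(\log\log d)$.

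## 1 Introduction

A reinforcement learning agent with a simulator must decide where to sample. In tabular MDPs the decision is easy. Sampling every (state, action) pair equally often is minimax optimal at every accuracy, up to logarithmic factors [2, 3]. All the simulations can thus be planned in advance and run in parallel.

In linear MDPs, the analogue of uniform sampling is the G-optimal design. Taupin, Jedra and Proutière [1] analyze an algorithm, GSS, that samples from this design, and obtain a worst-case bound of $\tilde O(d^2H^4/\varepsilon^2)$. The minimax lower bound is only $\Omega(d^2H^3/\varepsilon^2)$ [7]. It has been matched for $\varepsilon\le 1/H$ by changing the design once [8]. This leaves open whether adaptivity is needed at all, how much of it is needed, and whether the lower bound can be reached at every accuracy. We answer these questions.

1. For linear MDPs, we give matching upper and lower bounds for each number of rounds (Theorems 1 and 2). The table shows some cases, without logarithmic factors. Its first row says that the factor $H^4$ in [1] cannot be improved by any fixed design, whatever the estimator and the stopping rule.

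   | Rounds | Sample complexity | Equals the fully adaptive rate |
   |---|---|---|
   | $1$ | $d^2H^4/\varepsilon^2$ | never |
   | $2$ | $d^2(H^2/\varepsilon)^{4/3}+d^2H^3/\varepsilon^2$ | for $\varepsilon\le H^{1/2}$ |
   | $3$ | $d^2(H^2/\varepsilon)^{8/7}+d^2H^3/\varepsilon^2$ | for $\varepsilon\le H^{5/6}$ |
   | $\lceil\log_2(1+\log_2H)\rceil$ | $d^2H^3/\varepsilon^2$ | always |

2. When only the functions $Q^\pi$ are linear, adaptivity decides whether polynomial sample complexity is possible at all [10, 11]. We show that $O(\min\{d,H\log d\})$ rounds suffice and that this is nearly necessary, even with two actions (Theorems 3 and 4). For a fixed, sufficiently large $H$, the answer is $\Theta(\log d)$.

Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 and 5 contain the results for linear MDPs, and Section 6 those for linear action-value functions. The longer proofs are in the appendices.

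## 2 Related Work

**Linear MDPs with a generative model.** Linear MDPs were studied in [4, 5]. When all features are convex combinations of $d$ anchor features, sampling the anchors is minimax optimal [5, 6]. Without anchors, Weisz et al. [7] prove the lower bound $\Omega(d^2H^3/\varepsilon^2)$. Kitamura et al. [8] match it for $\varepsilon\le1/H$. They first estimate the optimal value function and then build a design weighted by its variance. We know of no earlier separation between fixed and adaptive designs in this model.

**Linear action-value functions.** Lattimore et al. [9] obtain polynomial sample complexity by policy iteration with rollouts, which takes $\tilde O(H^2)$ rounds of one-step queries. Zanette [10] shows that a single round can require exponentially many queries. Johnson et al. [11] show that $\Omega(\log\log d)$ rounds are needed and leave the right order open. Theorem 3 builds on the projection construction of these two papers. Theorem 4 uses an idea of Weisz et al. [12], also used in [13]: such an MDP behaves like a linear one on the states where actions matter.

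**Batched learning and techniques.** Doubly exponential trade-offs are known in batched bandits [14, 15]. They also occur in batched convex optimization [16], where the lower bound hides one scale per round, as ours does. Limited adaptivity without a simulator is studied in [17]. Our algorithm draws on elimination by average Bellman errors [18], on designs over the mean features of policies [19], and on the total variance argument of [2]. Its main new step is to eliminate value functions and sampling distributions together. This reduces the variance before the optimal value function is known even roughly.

## 3 Models and Objectives

### 3.1 Discounted linear MDPs

The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. We write $x=(s,a)\in\mathcal X=\mathcal S\times\mathcal A$. A query at $x$ returns a reward in $[0,1]$ with mean $r(x)$ and a state $s'\sim p(x,\cdot)$, independently of the past. The learner knows a feature map $\phi:\mathcal X\to\mathbb R^d$. The MDP is *linear* if

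$$r(x)=\phi(x)^\top\theta,\qquad p(x,s')=\phi(x)^\top\mu(s')$$

for some unknown $\theta$ and $\mu$. Our upper bounds need no norm conditions. In proving them, we pass to the span of the features, so that $\|v\|_\phi=\max_x|\phi(x)^\top v|$ is a norm.

The discounted value functions $V^\pi,Q^\pi,V^\star,Q^\star$ take values in $[0,H]$. A policy is $\varepsilon$-optimal if $V^\pi\ge V^\star-\varepsilon$ at every state.

For $W:\mathcal S\to\mathbb R$, let $pW(x)=\sum_{s'}p(x,s')W(s')$. We also regard $W$ as the function $(s,a)\mapsto W(s)$. For a measure $\nu$ on $\mathcal X$, let $\nu(f)=\sum_x\nu(x)f(x)$ and $\phi_\nu=\nu(\phi)$. The *occupancy measure* of a policy started at $s_0$ is $\nu(x)=H^{-1}\sum_{t\ge0}\gamma^t\,\mathbb P(x_t=x)$. It satisfies

$$\nu(W)=W(s_0)/H+\gamma\,\nu(pW).\tag{1}$$

### 3.2 Best policy identification in $K$ rounds

**Sampling rule.** At the start of each round, the learner commits to a finite or infinite list of pairs. The list may depend on earlier rounds and on internal randomness. The pairs are queried in order.

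**Stopping rule.** The learner may end a round at any stopping time. The total number of queries is $\tau$.

**Decision rule.** After at most $K$ rounds, the learner outputs a deterministic stationary policy.

The algorithm is $(\varepsilon,\delta)$-PAC on a class if, on every MDP of the class, its output is $\varepsilon$-optimal with probability at least $1-\delta$. GSS is a one-round algorithm in this sense. Throughout, $c$ and $C$ are positive universal constants, and

$$\kappa=\frac{2^K}{2^K-1},\qquad \xi=\frac{\varepsilon}{H^2}.$$

## 4 Sample Complexity Lower Bounds

**Theorem 1.** *Let $K\ge1$, $d\ge4K+6$, $H\ge4$ and $0<\varepsilon\le H/700$. Suppose that a $K$-round algorithm is $(\varepsilon,1/8)$-PAC on $d$-dimensional linear MDPs, and that $\mathbb E[\tau]\le N$ on each of them. Then*

$$N\ge c\,d^2\left[\frac1{K^8}\Big(\frac{H^2}{\varepsilon}\Big)^{\kappa}+\frac{H^3}{\varepsilon^2}\right].$$

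The proof is in Appendix A. The second term is the bound of [7], which we recover along the way.

The hard MDPs have two states and known rewards, and satisfy the norm conditions of [1]. The agent earns reward until it fails, and the failure probability of an action is a sum of terms of decreasing sizes $\lambda_0,\dots,\lambda_K$. Each term vanishes at a hidden point. Until the learner has located the point of term $k-1$, its observations have variance of order at least $\lambda_{k-1}$. With $n$ samples, this noise hides term $k$ whenever $\lambda_k\ll d\sqrt{\lambda_{k-1}/n}$. Each round therefore uncovers only one term.

## 5 The OGE Algorithm

OGE (Occupancy G-design and Elimination) treats measures on $\mathcal X$ as the arms of a design. The noise of an arm $\nu$ for a function $V$ is measured by the *energy* $\nu(e_V)$, where

$$e_V(x)=\mathbb E_{s'\sim p(x,\cdot)}\big[(V(s')-V(s))^2\big]=\big(p(V^2)-2V\,pV+V^2\big)(x).$$

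The next lemma shows that an occupancy measure has low energy for all functions with little upward drift at once.

**Lemma 1.** *For every occupancy measure $\nu$ and every $V:\mathcal S\to[0,1]$,*

$$\nu(e_V)\le 1/H+2\,\nu\big((pV-V)_+\big).$$

*Proof.* Let $U=1-V$. Then $e_V=p(U^2)-U^2+2U\,(pV-V)$. By (1), $\nu(p(U^2)-U^2)=\big(\nu(p(U^2))-U(s_0)^2\big)/H\le1/H$. Since $0\le U\le1$, the claim follows. ∎

Let $0<\varepsilon\le H$. The algorithm uses the parameters

$$b=\min\{\xi^\kappa,\ H\xi^2/10\},\qquad \ell=d\log(120/\xi)+\log(3K/\delta),\qquad n=\lceil10^5d\ell/b\rceil,$$

$$\eta_0=1,\qquad \beta_k=\sqrt{b\,\eta_{k-1}}/20,\qquad \eta_k=10\beta_k+5/H.$$

Note that $b\le\xi\le1/H\le\eta_k$ for all $k$.

Let $V_w(s)=\max_a\phi(s,a)^\top w$. Let $\mathcal W_0$ be a $(\xi/8)$-net, in the norm $\|\cdot\|_\phi$, of the set $\{w:0\le\phi(x)^\top w\le1\text{ for all }x\}$. By a volume comparison, we can take it inside this set with $|\mathcal W_0|\le(24/\xi)^d$. Let $\mathcal N_0$ be the set of nonnegative measures on $\mathcal X$ of mass at most one.

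OGE maintains decreasing sets $\mathcal W_k$ and $\mathcal N_k$. Each $\mathcal N_k$ is a polytope that contains a positive multiple of every point mass. It is also *downward closed*: if $0\le\nu'\le\nu$ and $\nu\in\mathcal N_k$, then $\nu'\in\mathcal N_k$.

### 5.1 Sampling rule

We use the Kiefer–Wolfowitz theorem [20, Theorem 21.1]. It states that every compact set spanning $\mathbb R^d$ carries a probability measure $\omega$, supported on at most $d(d+1)/2$ points, such that $y^\top(\mathbb E_{z\sim\omega}zz^\top)^{-1}y\le d$ for all $y$ in the set.

In round $k$, apply it to $\{\phi_\nu:\nu\in\mathcal N_{k-1}\}$. For each support point, of weight $\omega_j$, take $\lceil n\omega_j\rceil$ copies of a measure in $\mathcal N_{k-1}$ with that mean feature. This gives at most $n+d^2$ measures $\nu_i$. Their Gram matrix $\Lambda=\sum_i\phi_{\nu_i}\phi_{\nu_i}^\top$ satisfies

$$\|\phi_\nu\|_{\Lambda^{-1}}^2\le d/n\qquad\text{for all }\nu\in\mathcal N_{k-1}.\tag{2}$$

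Independently for each $i$, select the pair $x$ with probability $\nu_i(x)$, and select nothing with the remaining probability. The selected pairs $(s_i,a_i)$ form the list of round $k$. Denote the answers by $(R_i,s_i')$.

### 5.2 Least-squares estimators

For $W:\mathcal S\to[0,1]$, define

$$y_i(W)=\nu_i(W)+W(s_i')-W(s_i),\qquad y_i^{\rm r}=R_i/H.$$

If nothing was selected, set $y_i(W)=\nu_i(W)$ and $y^{\rm r}_i=0$. The number $\nu_i(W)$ is known, so $W(s_i)$ acts as a control variate. The estimators of $pW$ and $r/H$ in round $k$ are

$$\hat p_kW=\phi^\top\Lambda^{-1}\sum_i\phi_{\nu_i}y_i(W),\qquad \hat r_k=\phi^\top\Lambda^{-1}\sum_i\phi_{\nu_i}y_i^{\rm r}.$$

**Proposition 2.** *Condition on the first $k-1$ rounds, and suppose that $\nu(e_{V_w})\le\eta_{k-1}$ for all $\nu\in\mathcal N_{k-1}$ and $w\in\mathcal W_{k-1}$. With probability at least $1-\delta/K$, for all such $\nu,w$ and both $W\in\{V_w,V_w^2\}$,*

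$$\nu(|\hat p_kW-pW|)\le\beta_k,\qquad \nu(|\hat r_k-r/H|)\le\beta_k.$$

The proof is in Appendix B.

### 5.3 Elimination and decision rules

Let $\hat e_{k,w}=\hat p_k(V_w^2)-2V_w\,\hat p_kV_w+V_w^2$. After round $k<K$, OGE first removes the functions with upward drift. It then removes the measures with high energy for some surviving function:

$$\mathcal W_k=\big\{w\in\mathcal W_{k-1}:\ \nu\big((\hat p_kV_w-V_w)_+\big)\le\beta_k+2/H\ \text{ for all }\nu\in\mathcal N_{k-1}\big\},\tag{3}$$

$$\mathcal N_k=\big\{\nu\in\mathcal N_{k-1}:\ \nu(|\hat e_{k,w}|)\le7\beta_k+5/H\ \text{ for all }w\in\mathcal W_k\big\}.\tag{4}$$

The constraints in (4) are linear, with nonnegative coefficients and positive right-hand sides. Hence $\mathcal N_k$ has the properties stated above. After round $K$, OGE chooses

$$\hat w\in\arg\min_{w\in\mathcal W_{K-1}}\ \max_{\nu\in\mathcal N_{K-1}}\nu\big(|\hat r_K+\gamma\hat p_KV_w-\phi^\top w|\big).\tag{5}$$

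> **Algorithm 1: OGE**
>
> 1. For $k=1,\dots,K$, sample as in Section 5.1 and form $\hat p_k$ and $\hat r_k$. If $k<K$, apply (3) and (4).
> 2. Compute $\hat w$ by (5), taking $\hat w=0$ if $\mathcal W_{K-1}$ is empty.
> 3. Return a policy $\hat\pi$ that is greedy for $\phi^\top\hat w$.

### 5.4 Performance analysis

**Theorem 2.** *For all $K\ge1$, $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, OGE is a $K$-round $(\varepsilon,\delta)$-PAC algorithm on linear MDPs. It always satisfies*

$$\tau\le CKd\Big(d\log\frac{2H^2}{\varepsilon}+\log\frac K\delta\Big)\left[\Big(\frac{H^2}{\varepsilon}\Big)^{\kappa}+\frac{H^3}{\varepsilon^2}\right].$$

*Proof.* The sample bound follows from $\tau\le K(n+d^2)$.

Write $g_w=r/H+\gamma pV_w-\phi^\top w$ for the Bellman residual. Since $Q^\star/H$ is linear with values in $[0,1]$, some $\bar w\in\mathcal W_0$ satisfies $\|\phi^\top\bar w-Q^\star/H\|_\infty\le\xi/8$. Then $\|g_{\bar w}\|_\infty\le\xi/4$. As $r\ge0$,

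$$pV_{\bar w}-V_{\bar w}\le1/H+\gamma pV_{\bar w}-\phi^\top\bar w\le2/H.\tag{6}$$

*Step 1: an invariant.* Consider the following statements.

- (a) $\bar w\in\mathcal W_k$.
- (b) $\mathcal N_k$ contains the occupancy measure of every policy from every state.
- (c) $\nu(e_{V_w})\le\eta_k$ for all $\nu\in\mathcal N_k$ and $w\in\mathcal W_k$.

They hold for $k=0$. Suppose that they hold for $k-1$, where $k<K$, and that the event of Proposition 2 occurs in round $k$.

Statement (a) follows from (6) and (3). For $\nu\in\mathcal N_{k-1}$ and $w\in\mathcal W_k$, we have

$$\nu\big((pV_w-V_w)_+\big)\le2\beta_k+2/H,\qquad \nu(|\hat e_{k,w}-e_{V_w}|)\le3\beta_k.$$

If $\nu$ is an occupancy measure, Lemma 1 gives $\nu(e_{V_w})\le4\beta_k+5/H$. So $\nu$ passes the test (4), which proves (b). Any $\nu$ that passes the test has $\nu(e_{V_w})\le10\beta_k+5/H=\eta_k$, which proves (c).

By a union bound over rounds, with probability at least $1-\delta$ the invariant holds for $K-1$ and the event of Proposition 2 occurs in round $K$. We work on this event.

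*Step 2: the recursion.* We have $\eta_k\le\max\{\sqrt{b\eta_{k-1}},10/H\}$. Since $b\le1/H$, induction gives $\eta_k\le\max\{b^{1-2^{-k}},10/H\}$. Hence

$$20\beta_K\le\max\big\{b^{1-2^{-K}},\sqrt{10b/H}\big\}\le\xi.$$

*Step 3: the output.* The objective in (5) is at most $2\beta_K+\xi/4$ at $\bar w$. Therefore every occupancy measure satisfies

$$\nu(|g_{\hat w}|)\le4\beta_K+\xi/4\le\xi/2.$$

If $\nu$ is the occupancy measure of $\pi$ from $s_0$, then $V^\pi(s_0)=H\nu(r)$, and (1) gives

$$V^\pi(s_0)=HV_{\hat w}(s_0)+H^2\nu(g_{\hat w})-H^2\nu(V_{\hat w}-\phi^\top\hat w).$$

The quantity $\nu(V_{\hat w}-\phi^\top\hat w)$ is nonnegative, and it is zero when $\pi=\hat\pi$. Applying the identity to an optimal policy and to $\hat\pi$ gives $V^\star(s_0)-V^{\hat\pi}(s_0)\le H^2\xi=\varepsilon$. ∎

At $\delta=1/8$, Theorems 1 and 2 differ by a factor $O(K^9\log(2H^2/\varepsilon))$, and only small $K$ matter. Indeed, since $\xi\le1/H$, the ratio of the first term in Theorem 2 to the second is

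$$H\xi^{2-\kappa}\le H^{1/(2^K-1)}.$$

This is at most $2$ for $K=K^\star:=\lceil\log_2(1+\log_2H)\rceil$. So $K^\star$ rounds give the fully adaptive rate at every accuracy.

Conversely, take $\varepsilon=H/700$ and $d\ge4K^\star+6$. By Theorem 1, reaching that rate within a factor $\mathrm{polylog}(H)$ requires $2^K=\Omega(\log H/\log\log H)$. Thus $(1-o(1))\log_2\log_2H$ rounds are necessary.

OGE enumerates a net of size exponential in $d$. We do not know whether its guarantee can be obtained in polynomial time.

## 6 MDPs with Linear Action-Value Functions

Let $\mathcal L=\{\phi^\top v:v\in\mathbb R^d\}$. An MDP is *$Q^\pi$-realizable* if $Q^\pi\in\mathcal L$ for every stationary, possibly randomized, policy $\pi$. This class contains the linear MDPs.

### 6.1 Lower bounds on the number of rounds

**Theorem 3.** *Let $d\ge2$, $H\ge162$, $\varepsilon\le H/2$ and $N\ge1$. Suppose that a $K$-round algorithm is $(\varepsilon,1/8)$-PAC on $Q^\pi$-realizable MDPs with two actions, and that $\mathbb E[\tau]\le N$ on each of them. With $\ell=\lceil\log(64dN)\rceil$,*

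$$K\ge\frac H{162}\log\Big(1+\frac{81(d-1)}{(\ell+1)H}\Big).$$

*If $H>4ed$, then also $K\ge(d-1)\big/\big\lceil2\ell/\log\frac{H}{4ed}\big\rceil$.*

The proof is in Appendix C. It applies even if each query reveals the exact mean reward and next-state distribution.

### 6.2 A matching algorithm

**Theorem 4.** *For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, there is an $(\varepsilon,\delta)$-PAC algorithm on $Q^\pi$-realizable MDPs that uses at most*

$$\min\big\{2d,\ \lceil H\log(4\sqrt d)\rceil\big\}$$

*rounds and $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ samples.*

The algorithm, given in Appendix D, spends all but one round finding pairs at which a single fixed policy can be evaluated. Samples at these pairs turn out to suffice for an entire run of policy iteration.

To compare the two theorems, take $N=\mathrm{poly}(d,H)$, so that $\ell=O(\log(dH))$. Theorem 3 gives $K=\Omega(H\log d)$ when $d\ge H^2$, and $K=\Omega(d)$ when $H\ge d^2$. Both match Theorem 4 up to constants that depend on the polynomial. In the remaining range it gives $K=\Omega(\min\{H,d/\log d\})$, which is within a factor $O(\log d)$.

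## Appendix A. Sample Complexity Lower Bounds

### A.1 Truncation

Consider an $(\varepsilon,1/8)$-PAC algorithm with $\mathbb E[\tau]\le N$, and let $n=\lfloor8N\rfloor$. Halt it with an arbitrary output if it asks for more than $n$ samples. By Markov's inequality, this *truncated* algorithm succeeds with probability at least $3/4$ on every instance.

If it has $K$ rounds, it can be simulated by a *padded* algorithm, which fixes exactly $n$ queries at the start of each of $K$ rounds and sees all their answers. The padded algorithm takes the first $n$ entries of each list and extends shorter lists arbitrarily.

### A.2 An information lemma

Let $\Theta$ be the product of $m$ copies of the unit sphere of $\mathbb R^4$. For $z,u\in\Theta$, set

$$\rho(z,u)=\frac1m\sum_{j=1}^m\frac{1-z(j)^\top u(j)}2\in[0,1].$$

Fix $L\ge4e$. A list $z^1,\dots,z^t$ *hits* $u$ if $\sum_i1/\rho(z^i,u)>Lt$. The empty list hits nothing.

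**Lemma 3.** *Let $u$ be uniform on $\Theta$, and let $Y$ have law $P_u$ given $u$. Suppose that $\mathrm{KL}(P_u\|P_{u'})\le\chi$ whenever $u$ and $u'$ differ in one of their $m$ components. Then a list computed from $Y$ hits $u$ with probability at most $\chi+4e/L$.*

*Proof.* For fixed $z$, the variables $(1-z(j)^\top u(j))/2$ are independent with law $\mathrm{Beta}(3/2,3/2)$, so their reciprocals have mean $4$. The AM–GM inequality gives $\mathbb E[\rho(z,u)^{-m}]\le4^m$. By the inequalities of Jensen and Markov, a fixed list hits $u$ with probability at most $(4/L)^m$.

Independence of the components and convexity of the divergence give

$$I(u;Y)\le\sum_jI\big(u(j);Y\mid (u(i))_{i\ne j}\big)\le m\chi.$$

Let $E$ be the event of a hit. Apply the Donsker–Varadhan inequality to $m\mathbf 1_E$, comparing the joint law of $(u,Y)$ with the product of its marginals. This gives

$$m\,\mathbb P(E)\le m\chi+\log\big(1+(4e/L)^m\big)\le m\chi+4e/L.\qquad∎$$

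### A.3 The hard instances

Let $J\in\{0,K\}$, and set

$$m=\Big\lfloor\frac{d-2}{4(J+1)}\Big\rfloor\ge\frac d{16(J+1)},\qquad L=16e(J+1).$$

Take weights $\lambda_0\ge\dots\ge\lambda_J=16L\xi$ with sum at most $1/4$. They are specified in A.4. Let $Z\subset\Theta$ be a finite set such that every $u\in\Theta$ has some $z\in Z$ with $\rho(z,u)\le\xi$. The actions are $z=(z_0,\dots,z_J)\in Z^{J+1}$.

There is a live state with reward $1$ and an absorbing dead state with reward $0$. For a parameter $u=(u_0,\dots,u_J)\in\Theta^{J+1}$, action $z$ leads from the live state to the dead state with probability

$$q_u(z)=\frac1H+\sum_{k=0}^J\lambda_k\,\rho(z_k,u_k)\le\frac12.$$

*Linearity.* Put $M=m(J+1)$, $\bar q=1/H+\sum_k\lambda_k/2$ and $v=\frac{\sqrt{2M}}{2m}(\lambda_ku_k)_{k\le J}$. In dimension $4M+2\le d$, take

$$\phi(\text{live},z)=2^{-1/2}(1,z/\sqrt M,0),\qquad\phi(\text{dead},z)=(0,0,1),\qquad\theta=(\sqrt2,0,0),$$

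$$\mu(\text{dead})=(\sqrt2\,\bar q,-v,1),\qquad\mu(\text{live})=(\sqrt2(1-\bar q),v,0).$$

These represent the MDP, and the features do not depend on $u$. Moreover, $\|\phi\|=1$, $\|\theta\|\le\sqrt d$ and $\|\sum_s|\mu(s)|\|^2=3+2(J+1)\sum_k\lambda_k^2\le d$.

*Success implies a hit.* An action with failure probability $q$ has value $f(q)=1/(1/H+\gamma q)$ at the live state. Some action has $q\le1/H+\xi/4$. Since $16\xi\le1/H$ and $\gamma\ge3/4$,

$$f(1/H+\xi/4)-f(1/H+16\xi)\ge\tfrac34\cdot15\xi\cdot(H/3)^2>\varepsilon.$$

Hence the action $\hat z$ of an $\varepsilon$-optimal policy satisfies $\lambda_J\rho(\hat z_J,u_J)<16\xi$. In other words, the one-element list $\hat z_J$ hits $u_J$.

*Information in one query.* We may assume that all queries are at the live state, since the other answers are known. Suppose that $u$ and $u'$ differ in one component of block $k$. The Bernoulli divergence satisfies $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, so

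$$\mathrm{kl}\big(q_u(z),q_{u'}(z)\big)\le\frac{2\lambda_k^2}{m^2\,q_{u'}(z)}.\tag{7}$$

### A.4 Proof of Theorem 1

Draw $u$ uniformly.

*The second term.* Take $J=0$. Then $\lambda_0=256e\,\xi\le1/4$, because $\xi\le1/2800$. Let $Y$ be the transcript of the truncated algorithm, including its internal randomness. By (7), the chain rule and $q_{u'}\ge1/H$, Lemma 3 applies with $\chi=2nH\lambda_0^2/m^2$. Thus $3/4\le\chi+1/4$, and

$$8N\ge n\ge\frac{m^2}{4H\lambda_0^2}\ge c\,\frac{d^2H^3}{\varepsilon^2}.$$

*The first term.* Take $J=K$ and $a=(64(K+1)L\xi)^\kappa$. Since $\kappa\le2$, we have $a\le CK^4\xi^\kappa$. If $a>1$, then $K^{-8}\xi^{-\kappa}\le C$, and the bound just proved suffices. Otherwise set

$$\lambda_k=\frac{a^{1-2^{-k}}}{4(K+1)},\qquad 0\le k\le K.$$

These weights meet the requirements of A.3, and $\lambda_k^2/\lambda_{k-1}=a/(4(K+1))$.

Run the padded algorithm. For $0\le k<K$, let $E_k$ be the event that the $k$-th blocks of the queries of round $k+1$ hit $u_k$. Let $E_K$ be the event that $\hat z_K$ hits $u_K$. Success implies $E_K$.

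Fix $k$ and condition on all blocks other than $u_k$. Let $Y$ consist of the internal randomness and the answers of rounds $1,\dots,k$, cut off just before the first round $j\le k$ for which $E_{j-1}$ occurs. The cutoff rule depends only on earlier answers, the internal randomness and $u_0,\dots,u_{k-1}$.

In each recorded round $j$, the queries $z^1,\dots,z^n$ satisfy, for every value of block $k$,

$$\sum_{i=1}^n\frac1{q_{u'}(z^i)}\le\sum_{i=1}^n\frac1{\lambda_{j-1}\,\rho(z^i_{j-1},u_{j-1})}\le\frac{nL}{\lambda_{k-1}}.$$

By (7) and the chain rule, changing one component of $u_k$ changes the law of $Y$ by a divergence of at most

$$\frac{2knL\lambda_k^2}{m^2\lambda_{k-1}}\le\frac{nLa}{2m^2}.$$

For $k=0$ the divergence is zero.

If there is no cutoff, the list that defines $E_k$ is a function of $Y$. If there is a cutoff, use the empty list. Lemma 3 gives

$$\mathbb P\Big(E_k\setminus\bigcup_{j<k}E_j\Big)\le\frac{nLa}{2m^2}+\frac1{4(K+1)}.$$

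Summing over $k=0,\dots,K$ yields $3/4\le(K+1)nLa/(2m^2)+1/4$. Therefore

$$8N\ge n\ge\frac{m^2}{(K+1)La}\ge c\,d^2K^{-8}\xi^{-\kappa}.$$

Averaging the two bounds proves the theorem. ∎

## Appendix B. Least-Squares Estimation

*Proof of Proposition 2.* Fix $w\in\mathcal W_{k-1}$ and $W\in\{V_w,V_w^2\}$. The variables $y_i(W)$ are independent, with means $\nu_i(pW)$. Their centered versions $\zeta_i$ satisfy

$$|\zeta_i|\le2,\qquad \mathbb E[\zeta_i^2]\le\nu_i(e_W)\le4\nu_i(e_{V_w})\le4\eta_{k-1}.$$

Since $pW$ is linear in $\phi$,

$$\nu(\hat p_kW-pW)=\phi_\nu^\top\Lambda^{-1/2}S,\qquad\text{where } S=\Lambda^{-1/2}\sum_i\phi_{\nu_i}\zeta_i.$$

For a unit vector $v$, the coefficients $a_i=v^\top\Lambda^{-1/2}\phi_{\nu_i}$ satisfy $\sum_ia_i^2=1$. By (2), they also satisfy $|a_i|\le\sqrt{d/n}$. Bernstein's inequality gives, with probability at least $1-e^{-\ell}$,

$$v^\top S\le\sqrt{8\eta_{k-1}\ell}+\tfrac43\ell\sqrt{d/n}.$$

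The same argument applies to $\hat r_k$, because $y_i^{\rm r}$ has mean $\nu_i(r/H)$ and variance at most $H^{-2}\le\eta_{k-1}$.

Take a union bound over these at most $3|\mathcal W_0|$ estimators and over a $1/2$-net of the unit sphere of size at most $5^d$. The failure probability is at most $3(120/\xi)^de^{-\ell}=\delta/K$.

The norm $\|S\|$ is at most twice the maximum of $v^\top S$ over the net. Using (2) and $b\le\eta_{k-1}$, we obtain for all $\nu\in\mathcal N_{k-1}$ simultaneously

$$|\nu(\hat p_kW-pW)|\le2\sqrt{\frac{8\eta_{k-1}d\ell}{n}}+\frac{8d\ell}{3n}\le\frac{\sqrt{b\eta_{k-1}}}{40}=\frac{\beta_k}2,$$

and likewise for $\hat r_k$.

Since $\mathcal N_{k-1}$ is downward closed, it contains the restrictions of $\nu$ to the sets where the error is positive and where it is negative. Adding the bounds for these two restrictions proves the proposition. ∎

## Appendix C. Proof of Theorem 3

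Let $D_0=d-1$. We first show that the algorithm cannot exist if there are positive integers $c_1,\dots,c_K$ such that, for all $k\le K$,

$$D_k:=D_{k-1}-c_k\ge1,\qquad\Big(\frac{4eD_{k-1}}{c_kH}\Big)^{c_k/2}\le e^{-\ell}.\tag{8}$$

Note that (8) forces $K<d$.

*The instances.* Let $Z$ be a finite symmetric set of unit vectors of $\mathbb R^{D_0}$ whose convex hull contains the ball of radius $\gamma$. For each $y$ in that ball, fix a distribution $q_y$ on $Z$ with mean $y$, say the one of least Euclidean norm.

The states are $Z\times\{0,1\}$ and the actions are $\pm1$. The pair $((z,0),a)$ has *label* $az$, and the pair $((z,1),a)$ has label $z$. A pair with label $z$ has feature $(1,z)$.

Let $F_0=\mathbb R^{D_0}$. Draw $F_k$ uniformly among the $D_k$-dimensional subspaces of $F_{k-1}$, and let $\Pi_k$ be the orthogonal projection onto it. Draw a uniform unit vector $u\in F_K$. A pair with label $z$ behaves as follows.

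- If $\|\Pi_jz\|\le\gamma^2$ for some $j\le K$, take the least such $j$. The reward is $1/2$ and the next state is $(z',1)$, where $z'\sim q_{\Pi_jz/\gamma}$.
- Otherwise the reward is $(1+z^\top u)/2$ and the next state is $(z,1)$.

Since $\Pi_ju=u$ and $1+\gamma H=H$, the function $H(1+z^\top u)/2$ of the label solves the Bellman equation of every policy. So the MDP is $Q^\pi$-realizable.

Some $z\in Z$ has $z^\top u\ge\gamma$. At $(z,0)$, the wrong action loses at least $\gamma H>\varepsilon$. Hence no output is correct for both $u$ and $-u$.

*One subspace per round.* We use [21, Lemma 2.2]. It implies that the projection of a unit vector of $\mathbb R^D$ onto a uniform subspace of dimension $j<D$ has squared norm at most $t$ with probability at most $(etD/j)^{j/2}$.

Fix a unit vector $z$. If $\|\Pi_kz\|>\gamma^2$, then the normalization of $\Pi_{k-1}z$ has squared projection less than $1-\gamma^4\le4/H$ on $F_{k-1}\cap F_k^\perp$. By (8), this has probability at most $e^{-\ell}$ given $F_1,\dots,F_{k-1}$.

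Run the padded algorithm of A.1 against a modified simulator. In round $k$, this simulator answers correctly when $\|\Pi_kz\|\le\gamma^2$, and otherwise gives a fixed answer. Its answers in round $k$ use only $F_1,\dots,F_k$. The queries of round $k$ are therefore independent of $F_k$ given the earlier subspaces, and the output does not depend on the sign of $u$.

The output of the modified run is thus correct with probability at most $1/2$. The two runs can be coupled to agree except with probability $Kne^{-\ell}\le1/8$. So the true run succeeds with probability at most $5/8<3/4$, a contradiction.

*Choice of dimensions.* For the first bound, take $c_k=\lceil81D_{k-1}/H\rceil+\ell$. The second condition in (8) holds because $4e^3\le81$. With $B=(\ell+1)H/81$,

$$D_k+B\ge(1-81/H)(D_{k-1}+B)\ge e^{-162/H}(D_{k-1}+B).$$

Hence all the integers $D_k$ are positive if $K<\frac H{162}\log(1+D_0/B)$.

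For the second bound, take every $c_k$ equal to $\lceil2\ell/\log\frac H{4ed}\rceil$. Then (8) holds whenever $Kc_1<D_0$. ∎

## Appendix D. Proof of Theorem 4

Take a Kiefer–Wolfowitz design for the features, and change coordinates so that its second-moment matrix is the identity. Then

$$\|\phi(x)\|\le\sqrt d,\qquad\|v\|\le\|v\|_\phi\le\sqrt d\,\|v\|.$$

For a policy $\pi$, let $P_\pi f(x)=\mathbb E[f(s',a')]$, where $s'\sim p(x,\cdot)$ and $a'\sim\pi(s')$. For $g:\mathcal S\to\mathbb R$, let

$$G_\pi g=(I-\gamma P_\pi)^{-1}\gamma\,pg.$$

Thus $G_\pi g(x)$ is the expectation of $\sum_{t\ge1}\gamma^tg(s_t)$ under $\pi$, starting from $x$. Fix a deterministic policy $\pi_0$, and set $\psi=\phi-\gamma P_{\pi_0}\phi$.

Below, we use polynomially many empirical means. Each has polynomially bounded summands and is needed to inverse-polynomial accuracy. By Hoeffding's inequality and a union bound, polynomially many samples make all of them accurate with probability at least $1-\delta$. We work on this event.

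### D.1 States where actions matter

Let $\mathcal R$ be the set of states $s$ such that $Q^\pi(s,\cdot)$ is nonconstant for some $\pi$. The learner does not know this set.

**Lemma 4.** *If $g$ vanishes outside $\mathcal R$, then $G_{\pi_0}g\in\mathcal L$.*

*Proof.* It suffices to treat $g=\mathbf 1_s$ with $s\in\mathcal R$. Choose $\pi,a,a'$ with $Q^\pi(s,a)\ne Q^\pi(s,a')$, and let $\pi^t=(1-t)\pi_0+t\pi$.

The difference $Q^{\pi^t}(s,a)-Q^{\pi^t}(s,a')$ is a rational function of $t$ that is nonzero at $t=1$. It is therefore nonzero for all small $t>0$. For such $t$, some action $a_t$ has $Q^{\pi^t}(s,a_t)\ne V^{\pi^t}(s)$.

Let $\tilde\pi^t$ agree with $\pi^t$, except that at $s$ it plays $(1-t)\pi^t(s)+t\delta_{a_t}$. Subtracting the two Bellman equations gives

$$Q^{\tilde\pi^t}-Q^{\pi^t}=t\big(Q^{\pi^t}(s,a_t)-V^{\pi^t}(s)\big)\,G_{\tilde\pi^t}\mathbf 1_s.$$

Hence $G_{\tilde\pi^t}\mathbf 1_s\in\mathcal L$. Let $t\to0$ and use that $\mathcal L$ is closed. ∎

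### D.2 Finding the query set

Let $\sigma=1/(100d^{3/2}H^2)$ and $h=\lceil H\log(4\sqrt d)\rceil$.

**Lemma 5.** *With polynomially many samples and at most $\min\{2d,h\}-1$ rounds, one can find a set $X\subset\mathcal X$ of polynomial size such that*

$$\max_{x\in X}|\psi(x)^\top v|\ge\sigma\|v\|_\phi\qquad\text{for all }v.\tag{9}$$

*Proof.* We give two methods and use the one with the smaller round bound.

*Rollouts.* From each support point $x_0$ of the design, run polynomially many trajectories $x_0,\dots,x_{h-1}$ of $\pi_0$ in parallel. This takes $h-1$ rounds. Let $X$ contain all visited pairs.

For each $x_0$, the empirical mean of $\sum_{t<h}\gamma^t\psi(x_t)$ is within Euclidean distance $1/(4\sqrt d)$ of its expectation, which is $\phi(x_0)-\gamma^h\mathbb E[\phi(x_h)]$. This mean is used only in the analysis.

Let $\|v\|_\phi=1$. Some support point has $|\phi(x_0)^\top v|\ge\|v\|\ge1/\sqrt d$. Since $\gamma^h\le1/(4\sqrt d)$, the inner product of the corresponding empirical mean with $v$ has absolute value at least $1/(2\sqrt d)$. Hence $\max_{x\in X}|\psi(x)^\top v|\ge1/(2H\sqrt d)\ge\sigma$.

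*Successive probes.* Suppose that $x_1,\dots,x_{j-1}$ have been chosen, with empirical estimates satisfying $\|\hat\psi_i-\psi(x_i)\|\le\sigma$. Look for $v$ with $\|v\|_\phi=1$ and $|\hat\psi_i^\top v|\le2\sigma$ for all $i<j$. If there is none, stop, since (9) holds for the chosen pairs. Otherwise choose $x_j$ with $|\phi(x_j)^\top v|=1$, and spend one round estimating $\psi(x_j)$.

Then $|\psi(x_j)^\top v|\ge1-\gamma$, so $|\hat\psi_j^\top v|\ge1/(2H)$. Let $\Sigma_j=\sigma^2I+\sum_{i\le j}\hat\psi_i\hat\psi_i^\top$. For $j\le2d$, we have $v^\top\Sigma_{j-1}v\le8d\sigma^2$, and so

$$\frac{\det\Sigma_j}{\det\Sigma_{j-1}}=1+\|\hat\psi_j\|^2_{\Sigma_{j-1}^{-1}}\ge\frac1{32dH^2\sigma^2}.$$

Suppose that $2d$ probes are made. Since $\|\hat\psi_i\|\le2\sqrt d$, bounding the determinant by the trace gives $\det\Sigma_{2d}/\det\Sigma_0\le(9d/\sigma^2)^d$. The two estimates imply $1\le9216\,d^3H^4\sigma^2$, which is false. ∎

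### D.3 Policy evaluation

The final round queries every pair of $X$ polynomially many times. Let $\alpha=\varepsilon/(8H^2)$.

**Lemma 6.** *Let $\pi$ be a given deterministic policy that agrees with $\pi_0$ outside $\mathcal R$. From polynomially many samples at $X$, one can compute $\hat Q$ with $\|\hat Q-Q^\pi\|_\infty\le\alpha$.*

*Proof.* Let $\zeta=\alpha/(12dH^2)$.

Let $f$ be either $Q^{\pi_0}$, or $G_{\pi_0}g$ for a known $g:\mathcal S\to[-1,1]$ vanishing outside $\mathcal R$. By realizability and Lemma 4, $f=\phi^\top v$ with $\|v\|_\phi\le H$. Its Bellman equation reads $\psi^\top v=y$, where $y=r$ or $y=\gamma pg$.

Estimate $\psi$ and $y$ on $X$ to accuracy $\iota=\sigma\zeta/(8H)$. Let $\hat v$ minimize $\max_{x\in X}|\hat\psi(x)^\top\hat v-\hat y(x)|$. The true $v$ has objective at most $2H\iota$. By (9),

$$\tfrac\sigma2\|\hat v-v\|_\phi\le\max_{x\in X}|\hat\psi(x)^\top(\hat v-v)|\le4H\iota.$$

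So $f$ is recovered within $\zeta$ in supremum norm.

For $f\in\mathcal L$, the function $Bf(s)=f(s,\pi(s))-f(s,\pi_0(s))$ vanishes outside $\mathcal R$. By Lemma 4, the operator

$$T=I-G_{\pi_0}B=(I-\gamma P_{\pi_0})^{-1}(I-\gamma P_\pi)$$

maps $\mathcal L$ to itself. The second expression shows that $TQ^\pi=Q^{\pi_0}$ and $\|f\|_\infty\le2H\|Tf\|_\infty$.

Apply the estimator above to $g=B\phi_j/(2\sqrt d)$ for each coordinate function $\phi_j$. This yields a linear map $\hat T:\mathcal L\to\mathcal L$ with $\|(\hat T-T)f\|_\infty\le2d\zeta\|f\|_\infty$. As $2d\zeta\le1/(4H)$, we have $\|f\|_\infty\le4H\|\hat Tf\|_\infty$, so $\hat T$ is invertible.

Let $\hat q$ be the estimate of $Q^{\pi_0}$, and set $\hat Q=\hat T^{-1}\hat q$. Then

$$\|\hat Q-Q^\pi\|_\infty\le4H\|\hat q-\hat TQ^\pi\|_\infty\le4H(\zeta+2d\zeta H)\le\alpha.\qquad∎$$

### D.4 Policy iteration without further queries

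Let $J=\lceil H\log(2H/\varepsilon)\rceil$, and split the samples of the final round into $J$ independent parts. For $j=0,\dots,J-1$, use one fresh part and Lemma 6 to compute an estimate $\hat Q_j$ of $Q^{\pi_j}$. Define $\pi_{j+1}(s)$ to be greedy for $\hat Q_j$ if

$$\max_a\hat Q_j(s,a)>\hat Q_j(s,\pi_0(s))+2\alpha,$$

and to be $\pi_0(s)$ otherwise.

In the first case, $Q^{\pi_j}(s,\cdot)$ is nonconstant, so $s\in\mathcal R$. By induction, Lemma 6 applies to every $\pi_j$.

In both cases, $Q^{\pi_j}(s,\pi_{j+1}(s))\ge\max_aQ^{\pi_j}(s,a)-4\alpha$. Summing along trajectories of $\pi_{j+1}$ gives $V^{\pi_{j+1}}\ge V^{\pi_j}-4\alpha H$. One more Bellman step gives $V^{\pi_{j+1}}(s)\ge\max_aQ^{\pi_j}(s,a)-4\alpha H$. Therefore

$$\|V^\star-V^{\pi_{j+1}}\|_\infty\le\gamma\|V^\star-V^{\pi_j}\|_\infty+4\alpha H.$$

The algorithm returns $\pi_J$, whose loss is at most $\gamma^JH+4\alpha H^2\le\varepsilon$. It uses the rounds of Lemma 5 and one more, for a total of at most $\min\{2d,h\}$. ∎
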